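# Worst-Case Value-at-Risk with Known Moments: a Short Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Ghaoui, Oustry and Oks showed that, when only the mean and covariance matrix of the returns are known, a bound on the worst-case Value-at-Risk (VaR) has five equivalent forms: a probability constraint, a closed formula, a constraint over an ellipsoid, and two semidefinite feasibility problems. We prove this theorem by a single cycle of five implications, each a few lines long. The proof needs no duality theorem, no Chebyshev-type bound other than Markov's inequality, and no projection lemma. It applies whenever the probability level satisfies $0<\epsilon<1$ and the portfolio has positive variance, even if the covariance matrix is singular. The original statement also admits $\epsilon=1$; we show that it is false there, and determine what holds instead. Finally, we recover the formulas for moments ranging over a bounded convex set that contains a positive definite covariance matrix.

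**Contents**

1. Introduction
2. Worst-case VaR from Moment Information
3. The Endpoint $\epsilon=1$
4. A Numerical Illustration
5. Concluding Remarks

Appendix A. Proofs

## Notation

We write $\mathcal S_n$ for the real symmetric matrices of order $n$, and $\langle A,B\rangle=\mathrm{Tr}(AB)$. The relations $A\succeq0$ and $A\succ0$ stand for positive semidefiniteness and definiteness. The unit mass at $x$ is $\delta_x$. The Gaussian distribution with mean $m$ and covariance matrix $C\succeq 0$ is $\mathcal N(m,C)$.

## 1 Introduction

An investor holds a portfolio $w\in\mathbf R^n$, $w\ne0$, for one period. The asset returns form a random vector $x$, and the investor's loss is $-w^Tx$. The distribution of $x$ is known only to lie in a class $\mathcal P$.

### 1.1 Bounding the probability of a loss

Given a probability level $\epsilon$, the *worst-case Value-at-Risk* $V_{\mathcal P}(w)$ is the least $\gamma$ for which

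$$\mathbf{Prob}\{\gamma\le -w^Tx\}\le\epsilon\quad\text{for every distribution in }\mathcal P. \tag{1}$$

In the basic case, $\mathcal P$ is specified by a mean $\hat x$ and a covariance matrix $\Gamma\succ0$. The central theorem of El Ghaoui, Oustry and Oks [4, theorem 1] gives four reformulations of (1) in this case. One of them is a closed formula. The other three are built on linear matrix inequalities, and they are the ones used in [4] when the moments themselves are uncertain.

### 1.2 The existing proofs

The argument in [4] begins with strong duality for an infinite-dimensional moment problem. It applies Lagrange duality to a half-space constraint, bounds the multiplier away from zero, and rescales. It then dualizes the resulting semidefinite program (SDP), and solves the dual by successive changes of variables.

Shorter arguments exist for the closed formula alone. It can be read off from the sharp multivariate bound of Marshall and Olkin [7, 1], as is done in [6, 2]. The simplest derivation we know combines three lemmas: Cantelli's one-sided inequality, its sharpness on two-point distributions, and the projection property [9, 13, 3]. The last says that every scalar distribution with mean $\hat x^Tw$ and variance $w^T\Gamma w$ is the law of $w^Tx$ under some member of $\mathcal P$. See [5, section 6] for a recent account.

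This route links two of the five statements. Attaching the other three takes at least four more implications. These are customarily obtained from Schur complements and duality, or through the worst-case conditional VaR [14].

### 1.3 Results and outline

We prove the whole theorem with five implications and no auxiliary lemma, for $0<\epsilon<1$ and $w^T\Gamma w>0$. Each step writes down the required point, matrix, polynomial or distribution, and checks it. The key is an identity, (12) below, that turns a solution of one semidefinite system into a solution of the other. Once the steps are put in the right order, no converse needs a separate proof. In particular, Cantelli's bound and its sharpness come out of the cycle instead of going into it.

Several ingredients are classical. Bounding a probability by the mean of a quadratic majorant is the standard method for Chebyshev inequalities, and is the easy half of the duality used in [4]. Placing an atom, and then fitting the remaining mass to the moments, goes back to Marshall and Olkin [7, 8]. The same idea drives the constructive proof of Vandenberghe, Boyd and Comanor [12]. Our choice of $\Lambda$ appears in [4, section 2.4]. What we contribute is the cycle and the identity that closes it, which to our knowledge have not appeared before.

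Section 2 states the theorem and draws its consequences for convex moment uncertainty. Section 3 deals with $\epsilon=1$, which is allowed in [4] but must be excluded. Section 4 works through an example. The proof of the theorem is in appendix A.1.

## 2 Worst-case VaR from Moment Information

Throughout, we set

$$\kappa:=\sqrt{\frac{1-\epsilon}{\epsilon}},\qquad\text{so that}\qquad \epsilon(1+\kappa^2)=1 .$$

### 2.1 Exact moments

Let $\mathcal P$ consist of all distributions on $\mathbf R^n$ with mean $\hat x$ and covariance matrix $\Gamma\succeq0$. They share the second-moment matrix

$$\Sigma:=\mathbf E\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^T=\begin{bmatrix}\Gamma+\hat x\hat x^T&\hat x\\ \hat x^T&1\end{bmatrix}.$$

**Theorem 1** *Suppose that $0<\epsilon<1$ and $\sigma:=\sqrt{w^T\Gamma w}>0$. For any $\gamma\in\mathbf R$, the five propositions below are equivalent.*

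1. *The probability constraint (1) holds.*

2. *The level $\gamma$ satisfies*
$$\kappa\sigma-\hat x^Tw\le\gamma. \tag{2}$$

3. *Some $M\in\mathcal S_{n+1}$ and $\tau\ge0$ satisfy*
$$\langle M,\Sigma\rangle\le\tau\epsilon,\qquad M\succeq0,\qquad M+\begin{bmatrix}0&w\\w^T&2\gamma-\tau\end{bmatrix}\succeq0. \tag{3}$$

4. *The loss $-w^Tx$ is at most $\gamma$ at every point $x$ with*
$$\begin{bmatrix}\Gamma&x-\hat x\\(x-\hat x)^T&\kappa^2\end{bmatrix}\succeq0. \tag{4}$$

5. *Some $\Lambda\in\mathcal S_n$ and $v\in\mathbf R$ satisfy $\langle\Lambda,\Gamma\rangle+\kappa^2v-\hat x^Tw\le\gamma$ and*
$$\begin{bmatrix}\Lambda&w/2\\w^T/2&v\end{bmatrix}\succeq0. \tag{5}$$

The propositions are numbered as in [4]. The assumptions made there, $\Gamma\succ0$ and $w\neq0$, imply $\sigma>0$. An extension to singular $\Gamma$ is mentioned in [4] without proof, and here it costs nothing.

The proof runs in the order

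$$1\Rightarrow4\Rightarrow2\Rightarrow5\Rightarrow3\Rightarrow1 .$$

Only the first and last steps reason about probabilities. The first rests on the fact that a point of the ellipsoid (4) can carry mass $\epsilon$ under a distribution in $\mathcal P$. The last is Markov's inequality.

### 2.2 Moments in a convex set

We next recover theorems 2 and 3 of [4]. This subsection is not used in the proof of theorem 1.

Let $0<\epsilon<1$ and $w\neq0$. Let $\mathcal U$ be a convex set of pairs $(\Gamma,\hat x)$, and let $\mathcal P$ now consist of the distributions whose moments lie in $\mathcal U$. Write $\mathcal U_+$ and $\mathcal K$ for the parts of $\mathcal U$ where $\Gamma\succ0$ and $\Gamma\succeq0$, respectively. As in [4], we assume that $\mathcal U_+$ is nonempty and bounded. Define

$$f(\Gamma,\hat x):=\kappa\sqrt{w^T\Gamma w}-\hat x^Tw,\qquad g_{\Lambda,v}(\Gamma,\hat x):=\langle\Lambda,\Gamma\rangle+\kappa^2v-\hat x^Tw ,$$

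and let $\mathcal X$ be the set of points $x$ that satisfy (4) for some pair in $\mathcal U$.

**The value.** Joining a point of $\mathcal K$ to a point of $\mathcal U_+$ by a segment shows that $\mathcal U_+$ is dense in $\mathcal K$. Hence the closure $\overline{\mathcal K}$ is compact and convex. Let $V$ be the maximum of $f$ on $\overline{\mathcal K}$; it is also the supremum of $f$ on $\mathcal U_+$.

A pair in $\overline{\mathcal K}$ with $w^T\Gamma w=0$ has $f<V$. Indeed, moving it a small fraction $t$ of the way toward a point of $\mathcal U_+$ changes $f$ by $c\sqrt t+O(t)$, with $c>0$. For such a pair the loss equals $f$ almost surely, so it reaches $V$ with probability zero. Theorem 1 applies to all other pairs. Thus (1) holds exactly when $\gamma\ge V$, that is, $V_{\mathcal P}(w)=V$.

**The ellipsoidal form.** By a Schur complement, (4) implies $(x-\hat x)(x-\hat x)^T\preceq\kappa^2\Gamma$. So $\mathcal X$ is bounded, and $-w^Tx\le V$ on $\mathcal X$. Conversely, for each pair in $\mathcal U_+$, the equivalence of propositions 2 and 4 shows that the largest loss over (4) is $f$. Hence the supremum of $-w^Tx$ over $\mathcal X$ is $V$.

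**The min-max form.** If $(\Lambda,v)$ satisfies (5), then $g_{\Lambda,v}\ge f$ on $\mathcal U_+$, because proposition 5 implies proposition 2. Therefore $\sup_{\mathcal K}\inf_{\Lambda,v}g_{\Lambda,v}\ge V$.

Now take a maximizer of $f$ on $\overline{\mathcal K}$, and let $\sigma_*>0$ be its value of $\sqrt{w^T\Gamma w}$. The choice $v=\sigma_*/(2\kappa)$, $\Lambda=ww^T/(4v)$ satisfies (5), and gives

$$g_{\Lambda,v}(\Gamma,\hat x)=\kappa\,\frac{w^T\Gamma w+\sigma_*^2}{2\sigma_*}-\hat x^Tw .$$

This is the first-order expansion of $f$ at the maximizer. Since $\overline{\mathcal K}$ is convex, first-order optimality gives $g_{\Lambda,v}\le V$ on $\mathcal K$. As a sup-inf never exceeds the corresponding inf-sup, both equal $V$.

**Optimizing the portfolio.** Only here do we use the minimax theorem [10]: for nonempty compact convex sets $A,B\subset\mathbf R^n$, one has $\min_{a\in A}\max_{b\in B}a^Tb=\max_{b\in B}\min_{a\in A}a^Tb$. The set $\mathcal X$ is convex, being a projection of a convex set, and it does not depend on $w$. We apply the minimax theorem to the set of admissible portfolios and to $-\overline{\mathcal X}$. Altogether, we have proved the following.

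**Theorem 2** *Let $0<\epsilon<1$, and let $\mathcal U$ be convex, with $\mathcal U_+$ nonempty and bounded. For every $w\ne0$,*

$$V_{\mathcal P}(w)=\sup_{x\in\mathcal X}\,(-w^Tx)=\sup_{\mathcal K}\,\inf_{\Lambda,v}\,g_{\Lambda,v}=\min_{\Lambda,v}\,\sup_{\mathcal K}\,g_{\Lambda,v}, \tag{6}$$

*where $(\Lambda,v)$ is subject to (5). If $\mathcal W$ is a nonempty compact convex set of portfolios with $0\notin\mathcal W$, then*

$$\min_{w\in\mathcal W}V_{\mathcal P}(w)=-\inf_{x\in\mathcal X}\,\max_{w\in\mathcal W}\,w^Tx. \tag{7}$$

When $\mathcal U$ is closed, $\mathcal K$ and $\mathcal X$ are compact, and the extrema over them are attained. Formulas (6) and (7), together with the minimization of (6) over $\mathcal W$, are problems (13)–(16) of [4].

## 3 The Endpoint $\epsilon=1$

Theorem 1 of [4] is stated for $\epsilon\in(0,1]$. At $\epsilon=1$, constraint (1) is vacuous while (2) is not, so the equivalence is false. The next result, proved in appendix A.2, describes this case completely.

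**Theorem 3** *In the setting of section 2.1, let $\epsilon=1$ and $w^T\Gamma w>0$. Then proposition 1 holds for every $\gamma$. Each of propositions 2 and 4 is equivalent to $\gamma\ge-\hat x^Tw$. Each of propositions 3 and 5 is equivalent to $\gamma>-\hat x^Tw$.*

Thus theorem 1 covers every case in which the original statement is true for all $\gamma$.

## 4 A Numerical Illustration

Take one asset, with $\hat x=0$, $\Gamma=1$, $w=1$ and $\epsilon=1/5$. Then $\kappa=2$, and the worst-case VaR is $2$.

For $\gamma=2$, the constructions of appendix A.1 give $\Lambda=1$, $v=1/4$, $\tau=5/2$ and $q(x)=\frac25(x-\frac12)^2$. Identity (12) becomes

$$\tfrac25\left(x-\tfrac12\right)^2+2(2+x)-\tfrac52=\tfrac25(x+2)^2 .$$

Here $q/\tau$ is the parabola that appears in the usual proof of Cantelli's inequality.

For $\gamma=1.5$, we may take $d=-1.6$ in (10). This gives $\frac15\delta_{-1.6}+\frac45\mathcal N(0.4,\,0.45)$, a distribution with mean $0$ and variance $1$. Its atom contributes $1/5$ to the probability of a loss above $1.5$. Its Gaussian part contributes a positive amount, so (1) fails.

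## 5 Concluding Remarks

For $0<\epsilon<1$ and a portfolio of positive variance, the worst-case VaR with known moments is certified by explicit objects on both sides. Below the value (2), an atom mixed with a Gaussian violates the probability constraint. At or above it, a nonnegative quadratic polynomial proves the constraint. Both are built from the two numbers $\kappa^2$ and $-1$, which have mean zero under the weights $\epsilon$ and $1-\epsilon$. The factor models, support constraints and entropy constraints studied in the later sections of [4] are outside the scope of this note.

## A Proofs

### A.1 Proof of theorem 1

Let $H:=\{x\mid\gamma+w^Tx<0\}$. If $w^TCw>0$, then $\mathcal N(m,C)$ gives $H$ positive probability, since $w^Tx$ is then a nondegenerate scalar Gaussian.

We identify $M\in\mathcal S_{n+1}$ with the polynomial $q(x)=[x^T\ 1]\,M\,[x^T\ 1]^T$. Then $\langle M,\Sigma\rangle=\mathbf E\,q$ under every distribution in $\mathcal P$. Also, $M\succeq0$ if and only if $q\ge0$, because the multiples of the vectors $(x,1)$ are dense in $\mathbf R^{n+1}$. So proposition 3 asks for $\tau\ge0$ and a polynomial $q$ of degree at most two such that

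$$\mathbf E\,q\le\tau\epsilon,\qquad q(x)\ge0\quad\text{and}\quad q(x)+2(\gamma+w^Tx)-\tau\ge0\quad\text{for all }x. \tag{8}$$

**From 1 to 4: an atom and a Gaussian.** Suppose that some point $\hat x+d_0\in H$ satisfies (4). Evaluating the quadratic form of (4) at the vectors $(u,-d_0^Tu/\kappa^2)$ gives $\Gamma\succeq d_0d_0^T/\kappa^2$. Since $H$ is open, we can pick $d=\theta d_0$, with $0<\theta<1$, such that $\hat x+d\in H$. Then

$$C:=\Gamma-dd^T/\kappa^2\succeq(1-\theta^2)\Gamma, \tag{9}$$

so $C\succeq0$ and $w^TCw>0$. Consider the distribution

$$\epsilon\,\delta_{\hat x+d}+(1-\epsilon)\,\mathcal N\!\left(\hat x-\frac d{\kappa^2},\ \frac C{1-\epsilon}\right). \tag{10}$$

Since $1-\epsilon=\epsilon\kappa^2$, its mean is $\hat x$, and its covariance matrix is $\epsilon(1+\kappa^{-2})dd^T+C=\Gamma$. The atom gives $H$ mass $\epsilon$, and the Gaussian adds a positive amount. This contradicts (1).

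**From 4 to 2: the worst point.** The point $x=\hat x-\kappa\Gamma w/\sigma$ satisfies (4), because the quadratic form of (4) at $(u,t)$ is then $\|\Gamma^{1/2}(u-\kappa tw/\sigma)\|_2^2$. The loss at this point is $\kappa\sigma-\hat x^Tw$.

**From 2 to 5: a perfect square.** Take $v=\sigma/(2\kappa)$ and $\Lambda=ww^T/(4v)$. The quadratic form of (5) at $(y,t)$ is $(w^Ty+2vt)^2/(4v)\ge0$, and $\langle\Lambda,\Gamma\rangle+\kappa^2v=\kappa\sigma$.

**From 5 to 3: one form at two arguments.** Let $Q(y,t):=y^T\Lambda y+t\,w^Ty+vt^2\ge0$ be the quadratic form of (5). With $y=x-\hat x$, put

$$q(x):=2\epsilon\,Q(y,-1),\qquad\tau:=2\left(\langle\Lambda,\Gamma\rangle+v\right). \tag{11}$$

Then $q\ge0$ and $\mathbf E\,q=\tau\epsilon$, so $\tau\ge0$. Since $\epsilon(1+\kappa^2)=1$, we have $\epsilon\,Q(y,\kappa^2)-\epsilon\,Q(y,-1)=w^Ty+(\kappa^2-1)v$. Therefore

$$q(x)+2(\gamma+w^Tx)-\tau=2\epsilon\,Q(y,\kappa^2)+2\left(\gamma+\hat x^Tw-\langle\Lambda,\Gamma\rangle-\kappa^2v\right). \tag{12}$$

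Both terms on the right are nonnegative, which proves (8).

**From 3 to 1: Markov's inequality.** By (8), $q\ge0$ everywhere, and $q\ge\tau$ wherever $\gamma\le-w^Tx$. Hence, for every distribution in $\mathcal P$,

$$\tau\,\mathbf{Prob}\{\gamma\le-w^Tx\}\le\mathbf E\,q\le\tau\epsilon .$$

Moreover $q>0$ on $H$, so $\mathbf E\,q>0$ under $\mathcal N(\hat x,\Gamma)$. Thus $\tau>0$, and dividing by $\tau$ gives (1). $\diamond$

### A.2 Proof of theorem 3

Here $\kappa=0$, and the claims about propositions 1 and 2 are immediate. The matrix in (4) has a zero in its last diagonal position, so $x=\hat x$ is the only solution of (4). This settles proposition 4.

If $\gamma+\hat x^Tw>0$, then $\Lambda=ww^T/(4v)$ with $v>0$ large enough satisfies proposition 5. Proposition 5 implies proposition 3 by (11) and (12), which remain valid for $\epsilon=1$.

Finally, assume (8). The polynomial $q(x)+2(\gamma+w^Tx)-\tau$ is nonnegative, and it is positive on the half-space $\{x\mid2(\gamma+w^Tx)>\tau\}$. Its mean under $\mathcal N(\hat x,\Gamma)$ is therefore positive. Since $\mathbf E\,q\le\tau$, this mean is at most $2(\gamma+\hat x^Tw)$. Hence $\gamma+\hat x^Tw>0$. $\diamond$
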